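\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Tr}{\mathsf{Tr}}

\title{Fisher Information and Linear Simulation of Interactive Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study what can be learned about a parameter $\theta\in\mathbb{R}^d$ when $n$ nodes with independent samples interact under a mutual information constraint. We show that the entire transcript can be simulated, in total variation, from adaptive noisy linear measurements of $\theta$. The energy needed is, to first order, the trace of the Fisher information of the transcript plus a vanishing fraction of its mutual information. This holds in every dimension, for a class of models that includes Gaussian means, Gaussian covariances and product distributions, on parameter sets of radius $n^{-o(1)}$ when each node reveals $n^{o(1)}$ nats. For Gaussian and Bernoulli means we obtain an exact equivalence: for every bounded loss, $\cI$ nats are worth $(2+o(1))\cI$ units of measurement energy. For Gaussian means we then remove the restriction to short messages, at the price of a subpolynomial factor.
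\end{abstract}

\section{Introduction}

In this paper we ask which statistical experiments can be carried out under a mutual information constraint. There are $n$ nodes with samples $X_i\sim P_\theta$, and they produce a public transcript $\Pi$ over many rounds. Barnes and \"Ozg\"ur \cite{bo} proved that if the score is sub-Gaussian with parameter $N$ in every direction, then
\begin{equation}\label{eq:bo}
\Tr(I_\Pi(\theta))\le 2N^2 I_\theta(X_1,\ldots,X_n;\Pi)\;,
\end{equation}
where $I_\Pi(\theta)$ is the Fisher information matrix of $\Pi$. In the Gaussian location model the constant is approached by very noisy linear channels. Inequality \eqref{eq:bo} gives lower bounds for squared error, but it concerns only the first derivative of the likelihood. It leaves open whether nonlinear messages and repeated interaction help for testing, for model selection, or for estimation over a discrete or curved set. For instance, a Gaussian node that reports the sign of $|X_i|^2-d$ conveys no Fisher information at the origin, yet enough such nodes will detect a nonzero mean.

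Our main result is that the Fisher trace nevertheless accounts for the whole experiment. An observer who takes adaptive measurements $\langle a_t,\theta\rangle+Z_t$ in unit Gaussian noise can reproduce the law of $\Pi$, using total energy $\sum_t|a_t|^2$ essentially no larger than $\sup_\theta\Tr(I_\Pi(\theta))$. Thus \eqref{eq:bo} becomes a comparison of experiments with the same constant, and the channels that are extremal for it are asymptotically optimal for all decision problems. The dimension is unrestricted and the parameter set may have radius $n^{-o(1)}$. On such a set the transcript can carry $n^{1-o(1)}$ nats about $\theta$, and its log-likelihood can be far from quadratic. The nonlinear terms therefore cannot be discarded. We show that they can be simulated at a vanishing relative cost.

Earlier work on information constraints proceeds through inequalities for Fisher information \cite{bho,bo}, for divergences \cite{braverman,acst}, or for terms of a Hermite expansion \cite{dh}. Acharya et al.\ \cite{role} found that interaction in sparse mean estimation parallels adaptivity in compressed sensing \cite{acd}. Kazemi and Jog \cite{kj} showed that interaction changes the information complexity of testing two distributions by at most a constant factor. In other models full interaction can be much stronger than sequential interaction \cite{jmr}. Our notion of simulation is Le Cam's \cite{lecam}. Classical equivalence theorems such as \cite{nussbaum} first localize the parameter and then approximate the likelihood by a Gaussian one, whereas here there may be far too little information to localize $\theta$. The techniques that we borrow are credited where they are used.

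We prove the simulation theorem in Section \ref{sec:main}. In Section \ref{sec:dist} we prove a matching converse and compare risks and models. The radius allowed in these results shrinks with the amount that a single node may reveal. In the last section we remove this dependence for the Gaussian location model, losing a subpolynomial factor in energy. We do not know whether the exact constant survives in that regime, and we make no claim of computational efficiency.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm of a vector or of the entries of a tensor, and $C$ for absolute constants. Information is measured in nats, and all spaces are standard Borel. We assume that the model satisfies the following condition for some $K>0$.
\begin{itemize}
\item[(i)] For $|\theta|<1/(2K)$ the likelihood ratio has an expansion
$$L_\theta(x)=\frac{dP_\theta}{dP_0}(x)=1+\sum_{j\ge1}\langle A_j(x),\theta^{\otimes j}\rangle$$
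in $L^2(P_0)$, where the $A_j$ are symmetric and
$$\|\langle A_j,B\rangle\|_{L^p(P_0)}\le (Kp)^j|B|$$
for all $p\geq 2$ and all tensors $B$ of order $j$.
\end{itemize}
Then $\E_0A_j=0$, and $S=A_1$ is the score at the origin. To check (i), recall that a polynomial of degree $j$ in independent Gaussians or fair signs has $L^p$ norm at most $(p-1)^{j/2}$ times its $L^2$ norm \cite{odonnell}, and that the Hermite tensors satisfy $\|\langle H_j,B\rangle\|_2\le\sqrt{j!}\,|B|$. This covers:
\begin{itemize}
\item $\cN(\theta,I_d)$, with $A_j=H_j/j!$ and $K=1$;
\item the product Bernoulli model on $\{\pm1\}^d$ with mean $\theta$, where $L_\theta=\prod_a(1+\theta_ax_a)$ and $K=1$;
\item $\cN(0,I+\sqrt2\,\theta)$ for a symmetric matrix $\theta$, with $A_j=H_{2j}/(2^{j/2}j!)$ and $K=\sqrt2$.
\end{itemize}

We use the blackboard model of \cite{bo}. In each of $T$ rounds the nodes speak in turn, and node $i$ draws $Y_{i,t}$ from a channel $p(y|X_i,\text{past})$. For a parameter set $\Theta$ put
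\begin{align*}
\cI&=\sup_{\theta\in\Theta}I_\theta(X_1,\ldots,X_n;\Pi)\;,\\
\cJ&=\sup_{\theta\in\Theta}\Tr(I_\Pi(\theta))\;.
\end{align*}
Except in the last section we assume the following for some $k\geq1$.
\begin{itemize}
\item[(ii)] For each node $i$ there are probability kernels $q$, not depending on its sample, such that for all $x$ and all transcripts
$$\prod_t\frac{p(y_{i,t}|x,\text{past})}{q(y_{i,t}|\text{past})}\le e^k\;.$$
\end{itemize}
This holds if each node writes at most $k$ nats in total, and also if the protocol is $k$-locally differentially private.

A \emph{measurement} of a vector $v$ returns $\langle a,v\rangle+Z$, where $Z\sim\cN(0,1)$ is fresh noise. Its energy is $|a|^2$. A \emph{scheme} makes an almost surely finite number of measurements, chosen adaptively and at random, and then produces an output. It has \emph{energy} $E$ if its expected total energy is at most $E$ for every $\theta\in\Theta$. It has \emph{budget} $E$ if its total energy is at most $E$ for every sequence of answers. It \emph{simulates} an experiment within $\varepsilon$ if the two output laws are within $\varepsilon$ in total variation for every $\theta\in\Theta$. Aborted runs count toward this error.

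Throughout, $M$ is any number that is at least $n$, $k$, $\cI$ and a large absolute constant. We set
$$\ell=\log M\;,\qquad \Lambda=\exp\big(\sqrt\ell\,(\log\ell)^3\big)=M^{o(1)}\;.$$
A quantity is \emph{negligible} if it is $M^{-\omega(1)}$ uniformly in everything else.

We will often use rejection sampling with an estimated density. Draw $w\sim Q$ and then a random $\hat R$ with $\E[\hat R|w]=\frac{dP}{dQ}(w)$. For a fixed $a\in[\frac12,1]$, accept with probability $a\hat R$ clipped to a subinterval of $[\frac14,1]$, and repeat until acceptance. If clipping changes $a\hat R$ by $\varepsilon$ in $L^1$, then the accepted sample is within $C\varepsilon$ of $P$. The following lemma is a rejection kernel in the sense of \cite{bbh}, built from the Poisson estimator \cite{bprf}.

\begin{lem}\label{lem:noise}
Let $|V|\le\ell^5$ have unknown mean $v$, and let $\lambda>0$. From $\ell^{C}\lceil\lambda^2\rceil$ independent copies of $V$ one can simulate $\lambda v+Z$, with error a negligible multiple of $\lceil\lambda^2\rceil$.
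\end{lem}
\begin{proof}
Let $V_a,V_a',V_a''$ be independent copies of $V/\ell^{10}$, and put $u=v/\ell^{10}$. Draw $z\sim\cN(0,1)$ and independent Poisson variables $\nu,\nu'$ with mean one. Given $z$, the product
$$\hat R=\prod_{a\le\nu}(1+zV_a)\prod_{a\le\nu'}(1-V_a'V_a''/2)$$
has mean $e^{zu-u^2/2}$. Also $\E\hat R^2\le C$, and $\hat R=1+O(1/\ell)$ when $|z|,\nu,\nu'\le\ell^2$. Use rejection sampling with $a=\frac12$, aborting if $\nu$, $\nu'$ or the number of trials exceeds $\ell^2$. This simulates $\cN(u,1)$ with negligible error. Average $\lceil\lambda^2\ell^{20}\rceil$ such samples, rescale, and add noise.
\end{proof}

\section{Linear Simulation Bound}\label{sec:main}

We can now state the main result.

\begin{thm}\label{thm:main}
Suppose that (i) and (ii) hold and that $|\theta|\le 1/(Kk^2\Lambda)$ on $\Theta$. Then $\Pi$ can be simulated within $1/\ell$ by a scheme that measures $\theta$ with energy
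$$\cJ+\frac{\cJ+K^2(\cI+1)}{\ell}\;.$$
The same is true with $\cJ$ replaced by $K^2k^2\ell^5(\cI+1)$.
\end{thm}

Neither $d$ nor $T$ appears in the statement. Whenever \eqref{eq:bo} applies, $\cI\geq1$ and $K=O(N)$, the energy is $(2+o(1))N^2\cI$. For $\cN(\theta,\sigma^2I_d)$ this is $(2+o(1))\cI/\sigma^2$.

Note that a sub-Gaussian score alone would not be enough. Let $X=(G,B)$, where $G\sim\cN(\theta,I_d)$ and $B$ is an independent sign with mean $|\theta|^2$. Take $\Theta=\{0,\delta e_1,\ldots,\delta e_d\}$ with $\delta=n^{-1/8}$. The score is sub-Gaussian with parameter $1+o(1)$, and $n$ nodes that send $B$ can tell whether $\theta=0$. For a scheme with energy $E$, the KL divergence between its laws at $0$ and at $\delta e_a$ averages to at most $\delta^2E/(2d)$ over $a$. Hence $E$ must grow with $d$.

The key step is that measurements of a tensor power can be replaced by measurements of the vector itself, with almost no effect on the cost of any other measurements made along the way. We prove this after the theorem.

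\begin{lem}\label{lem:lin}
Let $\phi=\phi(\theta)$ take values in a Euclidean unit ball, and let $2\le D\le2\ell$ be a power of two. Suppose that a scheme measures $\theta$ with budget $E_1$ and $\phi^{\otimes D}$ with budget $E_2\le M^4$. Then it can be simulated within $\ell^{-3}$ by a scheme that measures only $\theta$ and $\phi$. The expected energy spent on $\theta$ increases by at most $\ell^{-3}E_1$. The budget for $\phi$ is $\Lambda E_2$, and each measurement of $\phi$ has energy at least $\frac14$.
\end{lem}

When $|\theta|\le\delta$ we apply this with $D\in[\ell,2\ell)$ and
\begin{equation}\label{eq:phi}
\phi=\big(\sqrt{1-1/D}\,,\ \theta/(\delta\sqrt D)\big)\;.
\end{equation}
Since $(1-1/D)^D\ge\frac14$, observing $\sum_{j=1}^D\langle g_j,\theta^{\otimes j}\rangle+Z$ is a measurement of $\phi^{\otimes D}$ with energy at most
\begin{equation}\label{eq:poly}
4\sum_{j=1}^D(D\delta^2)^j|g_j|^2\;.
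\end{equation}
A measurement of $\phi$ can in turn be obtained from a measurement of $\theta$ with at most $1/(D\delta^2)$ times the energy.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Rescale $\theta$ so that $K=1$. Put $\delta=1/(k^2\Lambda)$ and $\kappa=k+\ell^2$. Then $\delta\kappa^2\le4\ell^4/\Lambda$, which is smaller than any fixed power of $1/\ell$.

\emph{Posteriors.} Given an initial segment of the transcript, the samples are independent. Let $\mu_i$ be the conditional law of $X_i$ when $\theta=0$. For a law $\mu$ with bounded density define $\Gamma_j(\mu)=\int A_j\,d\mu$ and
$$L^\mu(\theta)=\int L_\theta\,d\mu=1+\sum_{j\geq1}\langle\Gamma_j(\mu),\theta^{\otimes j}\rangle\;.$$
The likelihood ratio of the segment is $\prod_iL^{\mu_i}(\theta)$. Under $\theta$, the conditional law of $X_i$ has density $L_\theta/L^{\mu_i}(\theta)$ with respect to $\mu_i$.

Call $\mu$ \emph{moderate} if $f=d\mu/dP_0\le2e^\kappa$, and put $b(\mu)=\|f-1\|_{L^1(P_0)}+e^{-\kappa}\le3$. For moderate $\mu$, H\"older's inequality and (i) with $p=\kappa$ give
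\begin{equation}\label{eq:level}
|\Gamma_j(\mu)|\le\kappa^j\|f-1\|_1^{1-\frac1\kappa}\|f-1\|_\infty^{\frac1\kappa}\le15\kappa^jb(\mu)\;.
\end{equation}
This is the usual argument for level-$j$ inequalities \cite{odonnell}. Summing over $j$, for $|\theta|\le\delta$ we get
\begin{align}
|L^\mu(\theta)-1|&\le C\delta\kappa\;,\label{eq:L}\\
|\nabla L^\mu(\theta)-\Gamma_1(\mu)|&\le C\delta\kappa^2b(\mu)\;.\label{eq:grad}
\end{align}

\emph{Fair bits.} When $\theta=0$, each message can be represented, given the past, as a function of an infinite sequence of independent fair bits. Let the sender draw this sequence from its conditional law given the message and the past, and write it one bit at a time. This changes neither $\cI$ nor $\cJ$. Each bit replaces the sender's posterior $\mu$ by one of two laws $\mu^\pm$ whose average is $\mu$. Stop the protocol as soon as some posterior density has essential supremum above $e^\kappa$. A bit at most doubles a density, so all posteriors up to the stop are moderate. From now on $\mu_i$ denotes the last posterior of node $i$.

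Fix $\theta\in\Theta$. Let $\mathbb{H}_i$ be the law of the stopped transcript when $X_i\sim P_0$ and all other samples are drawn from $P_\theta$. The law under $\theta$ has density $L^{\mu_i}(\theta)=1+O(\delta\kappa)$ with respect to $\mathbb H_i$. By (ii), the density of $\mu_i$ is $w/\E_0w$ with $w\le e^k$. Here $\E_0w$ is the density of $\mathbb{H}_i$ with respect to the law obtained when node $i$ uses the kernels $q$ instead. Node $i$ can cause a stop only if $\E_0w<e^{-\ell^2}$, an event of $\mathbb{H}_i$-probability at most $e^{-\ell^2}$. So a stop has negligible probability under $\theta$.

\emph{Bounds from the two informations.} Let $f$ be the density of $\mu_i$, and let $c=L^{\mu_i}(\theta)$. Then
\begin{align*}
\|f-1\|_{L^1(P_0)}&\le2\|f-c\|_{L^1(P_0)}\\
&\le4\|f-c\|_{L^1(P_\theta)}+4e^\kappa P_0(L_\theta<\tfrac12)\;.
\end{align*}
By (i) and Markov's inequality, the last probability is at most $(4\delta\kappa)^\kappa\le e^{-2\kappa}$. The posterior under $\theta$ has density $f/c$ with respect to $P_\theta$. Pinsker's inequality and $\sum_iI_\theta(X_i;\Pi)\le\cI$ now yield
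\begin{equation}\label{eq:b}
\sum_i\E_\theta\, b(\mu_i)^2\le C(\cI+1)\;.
\end{equation}
The score of the stopped transcript is $\sum_i\nabla\log L^{\mu_i}(\theta)$. The summands are final values of bounded martingales that start at zero and never move at the same time, so they are orthogonal. Data processing for Fisher information gives $\sum_i\E_\theta|\nabla\log L^{\mu_i}(\theta)|^2\le\cJ$. Together with \eqref{eq:L}, \eqref{eq:grad} and \eqref{eq:b}, this implies
\begin{equation}\label{eq:first}
\sum_i\E_\theta|\Gamma_1(\mu_i)|^2\le\cJ+\ell^{-2}(\cJ+\cI+1)\;.
\end{equation}
By \eqref{eq:level} and \eqref{eq:b} the left side is also at most $k^2\ell^5(\cI+1)$. We use $\cJ$ only through \eqref{eq:first}, so the second claim of the theorem will follow along with the first.

\emph{The log-odds of a bit.} For a series $g=\sum_j\langle g_j,\theta^{\otimes j}\rangle$ with symmetric coefficients, let $\|g\|_r=\sum_jr^j|g_j|$, where $r=1/(500\kappa)$. This norm is submultiplicative, and $\|L^\mu-1\|_r\le\frac1{10}$ for moderate $\mu$ by \eqref{eq:level}. For each bit define $\Delta=(L^{\mu^+}-L^{\mu^-})/2$ and
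$$g=\frac12\log\frac{L^{\mu^+}}{L^{\mu^-}}=\frac12\int_{-1}^1\frac{\Delta}{L^\mu+s\Delta}\,ds\;.$$
Under $\theta$ the bit has conditional mean $\tanh g(\theta)$. Moreover $g_0=0$, $g_1=\Delta_1$ and $\|g\|_r\le2\|\Delta\|_r$.

Under $\mathbb H_i$, the tensor $\Gamma_j$ of node $i$ is a bounded martingale that starts at zero and has increments $\pm\Delta_j$. Changing measure to $\mathbb H_i$ and back for each $i$ gives
$$\E_\theta\sum_{\text{bits}}|\Delta_j|^2\le(1+C\delta\kappa)\sum_i\E_\theta|\Gamma_j(\mu_i)|^2\;.$$
Since $\|\Delta\|_r^2\le\sum_j2^jr^{2j}|\Delta_j|^2$, it follows from \eqref{eq:level}, \eqref{eq:b} and \eqref{eq:first} that
\begin{align}
\E_\theta\sum_{\text{bits}}|g_1|^2&\le\cJ+C\ell^{-2}(\cJ+\cI+1)\;,\label{eq:g1}\\
\E_\theta\sum_{\text{bits}}\|g\|_r^2&\le C(\cI+1)\;.\label{eq:g}
\end{align}

\emph{From measurements to bits.} A Brownian motion with drift $g(\theta)$ leaves $(-1,1)$ at a point with mean $\tanh g(\theta)$, after expected time $\tanh(g(\theta))/g(\theta)\le1$. Observe it on a grid of mesh $h=\ell^{-2}$, and fill the gaps with Brownian bridges, which do not depend on $\theta$. This produces the bit exactly from an expected number at most $1+1/h$ of observations $\sqrt h\,g(\theta)+Z$. We obtain each observation as $\sqrt{1-h}\,y+\sqrt h\,y'$, where
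\begin{align*}
y&=\sqrt{h/(1-h)}\,\langle g_1,\theta\rangle+Z\;,\\
y'&=\textstyle\sum_{j\ge2}\langle g_j,\theta^{\otimes j}\rangle+Z'\;.
\end{align*}
By \eqref{eq:g1}, the measurements $y$ have expected total energy at most $\cJ+C\ell^{-2}(\cJ+\cI+1)$. Charge each $y'$ the energy \eqref{eq:poly} of its terms of degree $2,\ldots,D$. This is at most $4(D\delta^2/r^2)^2\|g\|_r^2$, so by \eqref{eq:g} the expected total charge is at most $C\ell^4\delta^4\kappa^4(\cI+1)$. Abort if the two totals would exceed, respectively,
$$E_1=\ell^{3/2}(\cJ+\cI+1)\;,\qquad E_2=\ell^6\delta^4\kappa^4(\cI+1)\;.$$
This happens with probability at most $C\ell^{-3/2}$.

Next, delete the terms of degree above $D$ from each $y'$. By \eqref{eq:g} this costs at most $C\ell^2(\delta/r)^{2D}(\cI+1)$ in KL divergence, which is negligible. Also, after the first $s_0$ bits of each message, replace all answers by pure noise. This costs at most $C\ell^2$ times the expected sum of $\|g\|_r^2$ over the affected bits. The sum over all bits is integrable when $\theta=0$, and the stopped transcript has likelihood ratio at most $2^n$. Hence one large $s_0$ makes this cost negligible for all $\theta$. These two changes alter the expected energy of the $y$ by a negligible multiple of $E_1$.

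We now have a scheme to which Lemma \ref{lem:lin} applies. The lemma adds $\ell^{-3}$ to the error. It adds to the energy spent on $\theta$ at most
$$\ell^{-3}E_1+\frac{\Lambda E_2}{D\delta^2}\le\frac{\cJ+\cI+1}{\ell^{3/2}}+\frac{16\ell^{13}(\cI+1)}{\Lambda}\;,$$
which completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lin}}

We first take $D=2$, allowing budgets up to $M^5$. A quadratic measurement returns $\phi^TA\phi+Z$, and we may assume that $A$ is symmetric. The idea is to pay for large eigenvalues at once. Small eigenvalues are ignored for a long stretch, and their accumulated effect is then restored by one rejection step. That step needs new quadratic measurements, but far fewer of them.

Put $\tau=e^{-\sqrt\ell}$, $\varepsilon=\ell^{-4}$, $\eta=\varepsilon^2$ and $\beta=\ell^{-20}$. Consider a scheme that measures $\theta$ and $\phi$, and that makes at most $n_2\le\infty$ quadratic measurements with budget $E$. Write $A=A'+A''$, where $A'$ contains the eigenvalues of modulus above $\tau$. The answer for $A$ is the sum of the answers for $\sqrt2A'$ and $\sqrt2A''$, divided by $\sqrt2$.

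\emph{Large eigenvalues.} Split $\sqrt2A'$ spectrally into $O(\ell)$ pieces $\lambda B$, where $\lambda\geq\tau$ and the nonzero eigenvalues of $B$ have modulus in $(\frac12,1]$. As in Hutchinson's estimator \cite{hutch}, let $v$ be the sum of the corresponding unit eigenvectors with random signs. Measure $\phi$ with the vectors $v$ and $Bv$, and multiply the two answers. Each measurement has energy between $\frac14$ and $\mathrm{rank}(B)$. The product has mean $\phi^TB\phi$ and exponential tails with absolute constants, so clipping it at $\ell^5$ changes its mean negligibly.

Apply Lemma \ref{lem:noise} to each piece, giving the pieces equal shares of the unit noise variance, and add the results. This simulates the answer for $\sqrt2A'$ with negligible error. The energy spent on $\phi$ is at most
$$\ell^C\sum(1+\lambda^2)\,\mathrm{rank}(B)\le\ell^{C+1}\tau^{-2}|A|^2\;.$$
At most $E/\tau^2$ measurements have $A'\ne0$, so the total error is negligible.

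\emph{Small eigenvalues.} Denote the remaining matrices $\sqrt2A''$ by $B_t$. Divide the run into blocks, ending a block when its sum of $\|B_t\|_{\mathrm{op}}^2$ first reaches $\beta$. The number of blocks is at most
\begin{equation}\label{eq:blocks}
1+2\min\{E,n_2\tau^2\}/\beta\;.
\end{equation}
In a \emph{trial} for a block, we run the scheme from the start of the block with real measurements of $\theta$ and $\phi$, but answer each $B_t$ with pure noise $z_t$. With $s_t=\phi^TB_t\phi$, the true law of the block has density
$$R=\exp\Big(\sum_ts_tz_t-\frac12\sum_ts_t^2\Big)$$
with respect to the law of the trial. Here $\sum_ts_t^2\le2\beta$.

After the trial, draw fresh standard Gaussians $z_t'$. Make two quadratic measurements, with matrices $\beta^{-1/2}\sum_tz_tB_t$ and $\beta^{-1/2}\sum_tz_t'B_t$. Multiplying the answers by $\sqrt\beta$ gives
$$u=\sum_ts_tz_t+\sqrt\beta Z\;,\qquad u'=\sum_ts_tz_t'+\sqrt\beta Z'\;.$$
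Given the trial, $e^u\cos u'$ has mean exactly $R$. Accept the trial with probability $(1-\eta)e^u\cos u'$ clipped to $[1-2\eta,1]$, and otherwise start a new trial. Both $u$ and $u'$ are sub-Gaussian with parameter $\sqrt{3\beta}$, while $\eta=\ell^2\sqrt\beta$. The effect of clipping is therefore negligible, even when summed over all blocks.

\emph{Costs.} Whatever happens in a trial, it is rejected with probability at most $2\eta$. So any nonnegative cost has expected total over rejected trials at most $3\eta$ times its expected total over accepted trials. The accepted trials, followed by the current one, form a possible run of the scheme and obey its budgets. Abort as soon as the rejected trials have used more than a fraction $\varepsilon$ of the budget for $\theta$, of the budget for $\phi$, or of the bound \eqref{eq:blocks}. By Markov's inequality this has probability at most $C\varepsilon$. Both budgets grow by a factor of at most $1+\varepsilon$. The accepted run is within $C\varepsilon$ of its true law, so the expected energy spent on $\theta$ grows by at most $C\varepsilon$ times its budget.

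Within a trial, $\sum_tz_tB_t$ and $\sum_tz'_tB_t$ are martingales. The new quadratic measurements thus have expected total energy at most $5E/\beta$. We enforce the budget $5E/(\beta\varepsilon)$ by aborting, at a further error $\varepsilon$. The number of these measurements is at most
$$4+8\min\{E,n_2\tau^2\}/\beta\le\min\{M^C,\,4+\tau n_2\}\;.$$

\emph{Iteration.} After $O(\sqrt\ell)$ repetitions of this transformation, at most five quadratic measurements remain. We treat their large eigenvalues as above and answer their small parts with pure noise, at an error $C\tau$. Each repetition multiplies the quadratic budget by $\ell^{O(1)}$. The final budget for $\phi$ is therefore $\exp(O(\sqrt\ell\log\ell))E_2$.

For general $D$, apply this result successively to the vectors $\phi^{\otimes D/2},\phi^{\otimes D/4},\ldots,\phi$. The total factor in the budget is $\exp(O(\sqrt\ell(\log\ell)^2))\le\Lambda$. There are $O(\sqrt\ell\log\ell)$ repetitions in all. Each adds $C\varepsilon$ to the error and $C\varepsilon E_1$ to the expected energy spent on $\theta$, and the lemma follows. \qed

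\section{Distributed Statistical Inference}\label{sec:dist}

To see that the constant is exact, we now simulate measurements by a protocol. For this we need one more condition, which holds in all three examples above.
\begin{itemize}
\item[(iii)] We have $K\le2$, and $\E_\theta S(X)=\theta$ for all $\theta$.
\end{itemize}
Differentiating at the origin shows that $S(X)$ then has identity covariance under $P_0$.

\begin{thm}\label{thm:conv}
Suppose that (i) and (iii) hold, that $|\theta|\le1/\Lambda$ on $\Theta$, and that $1\le E\le M^{1/3}$. Every scheme that measures $\theta$ with energy $E$ can be simulated within $1/\ell$ by a protocol with $T=1$, $n\le M$ and
$$\cI\le(1+1/\ell)E/2\;.$$
The protocol is $1$-locally differentially private.
\end{thm}
\begin{proof}
Abort the scheme at energy $\ell^2E$, and put $h=M^{-1/4}$. Split each measurement into equal ones of energy at most $h^2$. Group these into consecutive blocks with energy in $[h^2,2h^2]$, allowing the last block to be smaller. We use one node per block, so $n\le1+\ell^2E/h^2\le M$.

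Given the earlier blocks, let $Q$ be the law of the record $w$ of a block when $\theta=0$. Let $m(w)=\sum_ta_ty_t$, where $y_t$ is the answer to $a_t$. Under $Q$ this is a martingale with conditionally Gaussian increments. So $\E_Q|m|^2$ is the expected energy of the block, and $\E_Q|m|^4\le Ch^4$. Under $\theta$ the record has density
$$e^{\langle m,\theta\rangle-\frac12\sum_t\langle a_t,\theta\rangle^2}=1+\langle m,\theta\rangle+O(h^2)$$
with respect to $Q$, where the error is measured in $L^2(Q)$.

Let $c(w,x)$ be $\langle m(w),S(x)\rangle$ clipped to $[-\frac18,\frac18]$. The node sends $w$ with density $1+c(w,x)-\E_Qc(\cdot,x)$ with respect to $Q$. This lies in $[\frac34,\frac54]$, which gives privacy. Clipping changes $\langle m,S\rangle$ by at most $8\langle m,S\rangle^2$. By (i) and (iii), the message therefore also has density $1+\langle m,\theta\rangle+O(h^2)$ in $L^2(Q)$. Bounding KL divergence by $\chi^2$ divergence and summing over blocks gives a total of at most $Cnh^4\le M^{-1/7}$.

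For $|u|\le\frac14$ we have $(1+u)\log(1+u)\le u+u^2/2+|u|^3$. The information revealed by the node is thus at most
$$\tfrac12\E\langle m,S\rangle^2+Ch^3\le\tfrac12(1+C/\Lambda)\E_Q|m|^2+Ch^3\;,$$
where the first expectation is under $Q\times P_\theta$. The expected energies of the block under $Q$ and under the simulated law differ by at most $Ch^3$. The expected total energy under the simulated law is at most $E(1+\ell^2M^{-1/14})$. Summing over nodes proves the bound on $\cI$.
\end{proof}

Fix any action space and any loss with values in $[0,1]$. Let $R(\cI)$ be the minimax risk over protocols that have at most $M$ nodes, satisfy (ii), and have information at most $\cI$. Let $R_{\mathrm{lin}}(E)$ be the minimax risk over schemes with energy $E$.

\begin{cor}\label{cor:exact}
Let the model be $\cN(\theta,I_d)$ or the product Bernoulli model, and let $\Theta$ be any subset of the ball of radius $1/(k^2\Lambda)$. For $1\le\cI\le M^{1/3}/2$ and $\varepsilon=5/\ell$,
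$$R_{\mathrm{lin}}\big(2(1+\varepsilon)\cI\big)-\varepsilon\le R(\cI)\le R_{\mathrm{lin}}\big(2(1-\varepsilon)\cI\big)+\varepsilon\;.$$
The same holds for Bayes risks under any prior.
\end{cor}
\begin{proof}
In both models the score at $\theta$ is sub-Gaussian with parameter at most $1/(1-|\theta|^2)$, and the regularity conditions of \cite{bo} hold by (ii). Combine \eqref{eq:bo} with Theorems \ref{thm:main} and \ref{thm:conv}.
\end{proof}

Thus lower bounds and sharp thresholds for adaptive sensing on such sets transfer to blackboard protocols with their constants, and conversely. The Gaussian and Bernoulli models need the same information to first order for every task. Neither multiple rounds nor the absence of a privacy constraint reduces it.

If we give up the constant, we can compare more models, and we can also count bits and samples.

\begin{cor}\label{cor:bits}
Suppose that two models satisfy (i) and (iii), and that $|\theta|\le1/(2k^2\Lambda)$ on $\Theta$. Every protocol for the first model that satisfies (ii) can be simulated within $3/\ell$ by a protocol for the second in which at most $k^2\Lambda^2(\cI+1)$ nodes each send a single $1$-locally private bit.
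\end{cor}
\begin{proof}
Apply the second claim of Theorem \ref{thm:main}, and abort at $\ell$ times the stated energy. Regard each measurement of $\theta$ as a measurement of $\phi^{\otimes2}$, where $\phi=(1,\theta)/\sqrt2$, with four times the energy. Lemma \ref{lem:lin} replaces these by measurements of $\phi$, each with energy at least $\frac14$, and with budget $k^2\ell^C\Lambda(\cI+1)$. Up to a known shift, each is of the form $\lambda\langle u,\theta\rangle+Z$ with $|u|=1$. Let fresh nodes clip $\langle u,S(X_i)\rangle$ at $\ell^3$, divide by $3\ell^3$, and send a sign with that mean. By (i), the bias due to clipping is negligible. Lemma \ref{lem:noise} converts $\ell^C\lceil\lambda^2\rceil$ such signs into the measurement.
\end{proof}

\section{Gaussian Means with Long Messages}

When $k$ is a power of $n$, the radius in Theorem \ref{thm:main} is polynomially small. In the Gaussian location model we can avoid this.

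\begin{thm}\label{thm:long}
Let $P_\theta=\cN(\theta,I_d)$. In place of (ii), suppose that $M$ is at least $nT$, $\cI$ and an absolute constant, and that each message takes at most $e^M$ values. If $|\theta|\le\ell^{-6}$ on $\Theta$, then $\Pi$ can be simulated within $1/\ell$ by a scheme that measures $\theta$ with budget $\Lambda^2(\cI+1)$.
\end{thm}

By the proof of Corollary \ref{cor:bits}, every such protocol can be replaced by one in which $(\cI+1)M^{o(1)}$ nodes send one bit each. The radius is optimal up to a power of $\ell$. Indeed, let $d=M$, and let $\Theta$ consist of $0$ and the vectors $4\sqrt\ell\,e_a$. One node can identify $\theta$ and report it with $O(\ell)$ nats. The KL bound used after Theorem \ref{thm:main} shows that a scheme needs energy of order $M/\ell$.

The proof first adds a few bits to the protocol so that no posterior has a bottleneck, in the spirit of Austin's decomposition into concentrated measures \cite{austin}. The proximal sampler \cite{lst} then lets us replace a node that has already spoken by fresh Gaussian samples. Finally we write the likelihood of a message in terms of products of cheap polynomials.

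\subsection{A Product Decomposition}

The next lemma is a dual form of Lata{\l}a's moment bound for Gaussian chaos \cite{latala}, with extra control on the values of the factors. Its smoothing step parallels the PAC-Bayesian proof of Aden-Ali \cite{adenali}. For a tensor $F$ of order $e$ write $F(\vartheta)=\langle F,\vartheta^{\otimes e}\rangle$.

\begin{lem}\label{lem:prod}
Let $G_1,\ldots,G_j$ be independent standard Gaussian vectors with $I(G_1,\ldots,G_j;W)\le c$. There are at most $j!$ families $(F_a)$ of random tensors, each with orders $e_a\geq1$ summing to $j$, such that for all $\vartheta\ne0$
$$\E\Big[\prod_i\langle G_i,\vartheta\rangle\Big|W\Big]=\sum_{\text{families}}\E\Big[\prod_aF_a(\vartheta)\Big|W\Big]\;.$$
Each family satisfies $\sum_a\E|F_a|^2\le2^{j+1}c$ and
\begin{equation}\label{eq:subg}
\E\exp\big(F_a(\vartheta)^2/(4|\vartheta|^{2e_a})\big)\le\sqrt2\;.
\end{equation}
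\end{lem}
\begin{proof}
We eliminate $G_j,\ldots,G_1$ in turn. Consider a term $\prod_{s\le i}\langle G_s,\vartheta\rangle\prod_aF_a(\vartheta)$. Adding fresh independent standard Gaussian tensors $\xi_a$ to the $F_a$ does not change its conditional mean given $W$. After doing so we may replace $G_i$ by
$$V=\E[G_i\,|\,W,G_1,\ldots,G_{i-1},(F_a+\xi_a)_a]\;.$$
A law with mean $v$ has KL divergence at least $|v|^2/2$ from the standard Gaussian. Also, the mutual information between $(F_a)$ and $(F_a+\xi_a)$ is at most $\frac12\sum_a\E|F_a|^2$. The chain rule gives $\E|V|^2\le2c+\sum_a\E|F_a|^2$.

Now expand $\prod_a(F_a+\xi_a)(\vartheta)$ and integrate over the $\xi_a$ only. Each subset $U$ of the factors gives a term in which those factors and $G_i$ are replaced by the single tensor
$$F'=\E_\xi\Big[V\otimes\bigotimes_{a\in U}\xi_a\Big]\;.$$
Bessel's inequality gives $|F'|^2\le\E_\xi|V|^2$. So at each step the sum of expected squared norms goes from $x$ to at most $2x+2c$. If $F'$ has order $e$, then Cauchy-Schwarz gives $F'(\vartheta)^2\le|\vartheta|^{2e-2}\E_\xi\langle V,\vartheta\rangle^2$. Since $\langle V,\vartheta\rangle$ is a conditional mean of an $\cN(0,|\vartheta|^2)$ variable, \eqref{eq:subg} follows from Jensen's inequality. The factor created when $G_i$ is eliminated is absorbed at one of $i-1$ later steps or never, so there are at most $j!$ terms.
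\end{proof}

\subsection{Proof of Theorem \ref{thm:long}}

Put $\delta=\ell^{-6}$ and $\zeta=M^{-20}$. For $X\sim\mu$ let $\tilde X=X+\xi$, where $\xi\sim\cN(0,I_d)$ is independent. Call $g$ a \emph{cut} of $\mu$ if $|g|\le\frac12$, $\E_\mu g=0$, $\E_\mu g^2\ge\zeta$ and
$$\E_\mu\mathrm{Var}_\mu(g(X)|\tilde X)\le\tfrac1{60}\E_\mu g^2\;.$$
The standard Gaussian has no cut, since its maximal correlation with $\tilde X$ is $1/\sqrt2$. Refine the protocol as follows. After each message, and for as long as the sender's posterior at $\theta=0$ has a cut $g$, the sender writes an extra sign with mean $g(X_i)$. Abort after $M^{23}$ extra signs in total. The original messages ignore these signs. Let $\Pi^*$ be the refined transcript.

\emph{The refinement is cheap.} Fix $\theta\in\Theta$. Let $\mu$ and $\mu^\theta$ be a node's posteriors under $0$ and $\theta$. Their ratio $\psi=d\mu^\theta/d\mu$ is proportional to $e^{\langle\theta,x\rangle}$. By Markov's inequality, except with negligible probability all posteriors satisfy
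$$\E_{\mu^\theta}\big[e^{3|\langle\theta,X\rangle|}1\{|\langle\theta,X\rangle|>\tfrac1{10}\}\big]\le e^{-\ell^2}\;.$$
Then $\|\psi\|_{L^4(\mu)}\le C$, and $\frac12\le\psi\le2$ outside a set that is negligible under both laws. The transcript takes $\exp(M^{O(1)})$ values, so the other histories contribute negligibly to the informations below.

By Pinsker's inequality, an extra sign reveals at least $\frac12\mathrm{Var}_{\mu^\theta}(g)\ge\frac15\E_\mu g^2$ nats. Let $\hat g=\E_\mu[g|\tilde X]$, and bound KL divergence by $\chi^2$ divergence. Given the noisy samples, the same sign reveals at most $\frac43\E_{\mu^\theta}(g-\hat g)^2\le\frac1{20}\E_\mu g^2$ nats. The original messages reveal at most $\cI$ in total given the noisy samples, because their channels are unchanged and conditioning reduces entropy.

For the vector $\mathbf X$ of all samples, the Gaussian strong data processing inequality \cite{ec} states that $I_\theta(\tilde{\mathbf X};\Pi^*)\le\frac12I_\theta(\mathbf X;\Pi^*)$. So $\cI^*=I_\theta(\mathbf X;\Pi^*)$ satisfies, up to a negligible term,
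$$\cI^*=I_\theta(\tilde{\mathbf X};\Pi^*)+I_\theta(\mathbf X;\Pi^*|\tilde{\mathbf X})\le\tfrac12\cI^*+\cI+\tfrac14\cI^*\;.$$
Hence $\cI^*\le4\cI+1$. The expected number of extra signs is at most $CM/\zeta$, and the abort has probability at most $CM^{-2}$.

Let $W$ consist of one message and the extra signs after it. Let $\mu$ be the sender's posterior beforehand, and put $c=I_\mu(X;W)$, which does not depend on $\theta$. We have $c\le2I_{\mu^\theta}(X;W)$ up to a negligible term. To see this, bound $c$ by the average divergence from a reference law, namely the law of $W$ under $\theta$ mixed with weight $e^{-\ell^2}$ of the uniform law. Consequently $\E_\theta\sum c\le C(\cI+1)$, where the sum is over all messages.

\emph{Fresh samples.} Since $\mu$ has no cut, every $u$ with $\E_\mu u=0$ satisfies
\begin{equation}\label{eq:gap}
\|\E_\mu[u|\tilde X]\|_2\le\tfrac{119}{120}\|u\|_2+C\zeta^{1/4}\|u\|_4\;.
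\end{equation}
Indeed, let $\|u\|_4=1$, clip $u$ at $\zeta^{-1/4}$, and center it. This changes $u$ by at most $\zeta^{1/4}$ in $L^2$. The result, multiplied by $\zeta^{1/4}/4$, must violate one of the last two conditions for a cut.

Draw $X^0\sim\mu$. Given $X^s$, draw a fresh $\xi_s\sim\cN(\theta,I_d)$, and then draw $X^{s+1}$ from $\mu$ conditioned on $\tilde X=X^s+\xi_s$. If $X^s\sim\mu^\theta$, then $X^s+\xi_s$ is sufficient for $\theta$, so $\mu^\theta$ is stationary. On densities with respect to $\mu$, one step is the linear map
$$u\mapsto\E_0[u(X^s)L_\theta(\xi_s)\,|\,X^{s+1}]\;.$$
This map preserves means and multiplies $L^4$ norms by at most $e^{3\delta^2/2}$. It satisfies \eqref{eq:gap} with an additional term $2\delta\|u\|_2$. Apply this to $u=1-\psi$. After $m=\lceil\ell^2\rceil$ steps, $X^m$ is within $CM^{-5}$ of $\mu^\theta$, and its law is exactly $\mu$ when $\theta=0$.

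We may therefore generate $W$ from $X^m$. Put $G=\sum_s\xi_s/\sqrt m$ and $\vartheta=\sqrt m\,\theta$. Then $W$ has likelihood ratio $\E_0[L_\vartheta(G)|W]$, and $I_0(G;W)\le c$ by data processing. Also $|\vartheta|\le\rho$, where $\rho=\sqrt m\,\delta\le2\ell^{-5}$.

\emph{Sampling $W$.} Truncating the Hermite expansion of $L_\vartheta(G)$ at degree $D$ causes a negligible $L^2$ error. Under $\theta=0$, draw standard Gaussians $G_1,\ldots,G_j$ conditioned on $\sum_iG_i=\sqrt j\,G$. The term of degree $j$ equals
$$\frac{j^{j/2}}{j!}\E_0\Big[\prod_i\langle G_i,\vartheta\rangle\Big|G\Big]\;,$$
so Lemma \ref{lem:prod} applies to it.

Let $\lambda=1/(4D^2)$. Propose $W$ from its law at $\theta=0$. Select at most one family, choosing each family of degree $j\le D$ with probability $\lambda^j$, and draw it given $W$. Observe $y_a=F_a(\theta/\delta)+Z_a$ for each factor, and set
$$\hat R=1+\frac{j^{j/2}}{j!}\Big(\frac\rho\lambda\Big)^j\prod_ay_a\;.$$
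If no family is selected, set $\hat R=1$. Then $\E[\hat R|W]$ is the truncated likelihood ratio. By \eqref{eq:subg}, $\E\hat R^2\le C$ and all $|y_a|\le\ell^2$ except with negligible probability. In that case $|\hat R-1|\le32/\ell$. Rejection sampling with $a=\frac12$ thus produces $W$ with negligible additional error, in at most four trials on average.

By \eqref{eq:poly}, a trial measures $\phi^{\otimes D}$, with $\phi$ as in \eqref{eq:phi}, using expected energy at most
$$\sum_{j=1}^Dj!\,\lambda^j\cdot4D^j\cdot2^{j+1}c\le8c\;.$$
Simulate the at most $M$ messages in order. Abort if $\sum c$ would exceed $\ell^2(\cI+1)$ or the energy would exceed $\ell^4(\cI+1)$. The total error is at most $C\ell^{-2}$. Lemma \ref{lem:lin} now gives a scheme that measures only $\theta$, with budget $\Lambda\ell^4(\cI+1)/(D\delta^2)\le\Lambda^2(\cI+1)$. \qed

\end{document}
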